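# Spectral asymmetry between the chirality blocks of the Sachdev-Ye-Kitaev model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the spectra of the two chirality blocks of one realization of the Sachdev-Ye-Kitaev (SYK) Hamiltonian differ, for $N$ Majorana fermions and fixed even $q\ge4$. We prove that at every fixed complex $\beta$ the twisted partition function $\mathrm{Tr}\,\gamma_ce^{-\beta H}$ is, in mean square, exponentially smaller than $\mathrm{Tr}\,|e^{-\beta H}|$. Our bound also shows that the smoothened spectral densities of the blocks agree to all orders in $1/N$ down to the resolution $N^{-q/4+\epsilon}$. When $q$ divides $N$ and $|\beta|$ is below an $N$-independent threshold, we obtain the limit law of the twisted partition function. After division by an explicit factor, it converges to a series of Schur functions with independent Gaussian coefficients, the first of which comes from the hyperpfaffian of the couplings. The asymmetry is nevertheless far larger than in Random Matrix Theory (RMT). For $q=4$ and $N$ a multiple of four we show, using a theorem of He on the spectral edge, that with probability tending to one the mode numbers of the blocks differ by more than $e^{N/2000}$ at some energy.

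## 1 Introduction

The SYK model [1] is a rare example of an interacting system with solvable thermodynamics and RMT level correlations [2]. The agreement with RMT has a limited range, because the width of the spectrum changes from one realization to another [3]. Jia and Verbaarschot [4] showed that this is the first of a sequence of long-wavelength modes. For $N=32$ they extended the range considerably by fitting eight such modes to each realization.

Their analysis takes place in one of the two blocks into which the chirality matrix $\gamma_c$ splits the Hamiltonian. As a caveat to their moment calculation, they observe that $\mathrm{Tr}\,\gamma_cH^m=0$ for $m<N/q$. Each realization thus comes with a second spectrum that has exactly the same low-order moments. This suggests a question: *can one block be used to unfold the other?* If we subtract the two spectral densities, do the collective fluctuations cancel, and is the remainder as small as for two random matrices?

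The goal of this paper is to answer this question at fixed $q$. The collective fluctuations do cancel, to all orders in $1/N$ and on scales much finer than the first $N/q$ moments can resolve. At high temperature, and for $q$ dividing $N$, we find the limit law of the remainder. For $q=4$ and $N$ a multiple of four, the remainder is exponentially larger than in RMT.

Rigorous results on the SYK model now include central limit theorems for linear statistics and for the free energy [5], local laws [6], and the limits of the free energy [7, 8] and of the spectral edge [8]. The quantities treated there fluctuate by powers of $N$, which hides the difference between the blocks.

The work closest to ours is in the literature on wormholes. Saad, Shenker, Stanford and Yao [9] computed the second and fourth moments of the hyperpfaffian, which is the $\beta\to0$ limit of our problem. Bettaque and Swingle [10] derived saddle-point equations for thermal expectation values of Majorana strings, including $\gamma_c$. They solved them numerically and argued that the statistics are Gaussian. These observables were studied further for single realizations [11] and in the double-scaling limit [12]. The exponent in our high-temperature result corresponds to a solution of the equations of [10] with a constant correlation between the replicas. We prove that it gives the true asymptotics, and we determine the prefactor and the joint law at different temperatures. We are not aware of earlier proofs of any of our three results.

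The model and a selection rule are introduced in section 2. The upper bound is derived in section 3, the limit law in section 4, and the lower bound in section 5. Open questions are collected in section 6. The appendices contain the zero-mode integrals, a convergence proof and a bound on the spectral edge.

## 2 The SYK model and its chirality blocks

We use the normalization of [4] with $J=1$:

$$H=\sum_\alpha J_\alpha\Gamma_\alpha,\qquad \Gamma_\alpha=i^{q/2}\gamma_{i_1}\cdots\gamma_{i_q},\qquad\{\gamma_i,\gamma_j\}=2\delta_{ij}.\tag{2.1}$$

The sum runs over the $M=\binom Nq$ index sets $\alpha=\{i_1<\dots<i_q\}$. The $J_\alpha$ are independent centered Gaussian variables of variance $v^2=(q-1)!/(2^qN^{q-1})$, and $\langle\cdots\rangle$ is their average. Throughout, $q\ge4$ is even and fixed, $N\ge q$ is even, and $n=N/q$. The many-body variance satisfies $\sigma^2=Mv^2\le2^{-q}n$. The positive constants $c$ and $C$ depend only on $q$ and may change from line to line.

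The matrix $\gamma_c=i^{N/2}\gamma_1\cdots\gamma_N$ commutes with every $\Gamma_\alpha$. The sum and the difference of the partition functions of its two eigenspaces are

$$Z(\beta)=\mathrm{Tr}\,e^{-\beta H},\qquad W(\beta)=\mathrm{Tr}\,\gamma_ce^{-\beta H}.\tag{2.2}$$

For $q=4$ and $N\equiv2 \bmod 4$, an anti-unitary symmetry forces $W=0$ [2]. For $q=4$ the question therefore concerns multiples of four.

Conjugation by $\gamma_i$ reverses the sign of $\gamma_c$ and of all $\Gamma_\alpha$ with $i\in\alpha$. So $W$ is odd under the sign change of the corresponding couplings. Expand $W$ in products of Hermite polynomials of the $J_\alpha/v$. Every index $i$ must then occur in every term, and we obtain a selection rule:

*The Hermite expansion of $W$ contains only terms of total degree at least $n$.*

Let $\nabla^lW$ be the array of all $l$-th derivatives with respect to the couplings, with the Euclidean norm. In $v^{2l}\langle\|\nabla^lW\|^2\rangle$, the component of degree $k$ has the weight $k(k-1)\cdots(k-l+1)$. Hence

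$$\langle|W|^2\rangle\le(2v^2/n)^l\,\langle\|\nabla^lW\|^2\rangle\qquad\text{for }l\le n/2.\tag{2.3}$$

The use of high Hermite degree to improve the Poincaré inequality is familiar from the theory of superconcentration [13].

If $n$ is an integer, the first moment that distinguishes the blocks is the hyperpfaffian

$$P=\frac1{n!}\mathrm{Tr}\,\gamma_cH^n=2^{N/2}\sum\pm J_{\alpha_1}\cdots J_{\alpha_n}.\tag{2.4}$$

The sum is over the $N!/(n!\,q!^n)$ partitions of $\{1,\dots,N\}$ into sets of size $q$. As in [9], its variance is

$$\nu^2:=\langle P^2\rangle=\frac{N!\,n^n}{N^N\,n!}\sim\sqrt q\,e^{-N+n}.\tag{2.5}$$

## 3 Cancellation of collective fluctuations

In this section we prove the following bound.

*For all even $N\ge q$ and all complex $\beta$, with $B=2+|\beta|$,*

$$\langle|W(\beta)|^2\rangle\le C\exp\Big(-\frac{cN}{B^{4/q}\log B}\Big)\,\langle Z(\mathrm{Re}\,\beta)^2\rangle.\tag{3.1}$$

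By (2.3) it suffices to bound derivatives of high order. These are controlled by the Fierz coefficients that appear in the $\sigma$-model of [4].

### 3.1 Fierz coefficients and purity

Let $X_\mu$ be the Hermitian products of gamma matrices, normalized by $X_\mu^2=1$. The map $\Phi(\rho)=M^{-1}\sum_\alpha\Gamma_\alpha\rho\Gamma_\alpha$ preserves density matrices and multiplies $X_\mu$ by $T_{|\mu|}$. Here $MT_m$ is the coefficient of $z^q$ in $(1-z)^m(1+z)^{N-m}$, and $|T_m|\le1$.

Suppose that $s\ge N^{-1/2}$ and $|1-2m/N|\le s$. By the inequality of arithmetic and geometric means, this polynomial has modulus at most $(1+2s|z|+|z|^2)^{N/2}$. Cauchy's estimate on $|z|=1/(Ns)$, together with $M\ge(N/q)^q$, gives

$$|T_m|\le C_1s^q,\qquad C_1=e^{3/2}q^q.\tag{3.2}$$

Now let $\rho$ be a density matrix that commutes with $\gamma_c$. The operators $\gamma_j\otimes\gamma_j$ are commuting Hermitian involutions. For real $p$, the product $\prod_j(1+ip\,\gamma_j\otimes\gamma_j)$ therefore has norm $(1+p^2)^{N/2}$. We take its expectation value in $\rho\otimes\rho$. Terms with odd $|\mu|$ vanish, and for even $|\mu|$ the factor $i^{|\mu|}$ is the square of the phase in $X_\mu$. Thus

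$$\sum_\mu p^{|\mu|}(\mathrm{Tr}\,\rho X_\mu)^2\le(1+p^2)^{N/2}.\tag{3.3}$$

This inequality is in the spirit of Rains' shadow enumerator [14]. Bounds for fixed $|\mu|$ can be found in [15].

The weights $w_m=2^{-N/2}\sum_{|\mu|=m}(\mathrm{Tr}\,\rho X_\mu)^2$ add up to $\mathrm{Tr}\,\rho^2$. Taking $p=e^{\pm s}$ in (3.3) gives

$$\sum_mw_me^{\pm s(m-N/2)}\le(\cosh s)^{N/2}\le e^{Ns^2/4}.$$

So the total weight with $|1-2m/N|>s$ is at most $2e^{-Ns^2/4}$. With (3.2) we obtain an inequality of Nash type,

$$\mathrm{Tr}\,\Phi(\rho)^2=\sum_mT_m^2w_m\le\varrho\,\mathrm{Tr}\,\rho^2+2e^{-Ns^2/4},\qquad\varrho=C_1^2s^{2q}.\tag{3.4}$$

Suppose that $\varrho\le1/2$. Apply $\Phi$ to $\rho$ a total of $k$ times, with arbitrary unitary conjugations commuting with $\gamma_c$ in between. By iterating (3.4), the resulting state has purity at most

$$\Lambda=\varrho^k+4e^{-Ns^2/4}.\tag{3.5}$$

### 3.2 Derivatives with respect to the couplings

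Consider the array of entire functions

$$f_{\alpha_1\dots\alpha_{2k}}(z)=\mathrm{Tr}\,\gamma_c\Gamma_{\alpha_1}e^{-z_1H}\cdots\Gamma_{\alpha_{2k}}e^{-z_{2k}H}.$$

By Duhamel's formula, $\nabla^{2k}W$ is $\beta^{2k}$ times an average of such arrays. The average is over permutations of the indices and over points $z_j=\beta t_j$ with $t_j\ge0$ and $\sum t_j=1$.

The three-lines theorem, applied along segments, shows that $\sup_y\|f(x+iy)\|$ is a log-convex function of $x\in\mathbb R^{2k}$. It is therefore enough to bound it at the corners of the simplex. By cyclicity we may take $\mathrm{Re}\,z_{2k}=\mathrm{Re}\,\beta$, with all other $U_j=e^{-z_jH}$ unitary.

We evaluate the trace in a joint eigenbasis $|E\rangle$ of $H$ and $\gamma_c$. For each basis vector,

$$\sum_{\alpha_1,\dots,\alpha_{2k}}\big|\langle E|\Gamma_{\alpha_1}U_1\cdots U_{2k-1}\Gamma_{\alpha_{2k}}|E\rangle\big|^2=M^{2k}\,\mathrm{Tr}\,\rho\rho'\le M^{2k}\Lambda.$$

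Here we have cut the product in the middle, so that $\rho$ and $\rho'$ are both obtained from $|E\rangle\langle E|$ as in (3.5). The triangle inequality now gives $\|f\|\le M^k\Lambda^{1/2}Z(\mathrm{Re}\,\beta)$. We insert this in (2.3) and use $2|\beta|^2\sigma^2/n\le B^2$. For $4k\le n$ this gives

$$\langle|W(\beta)|^2\rangle\le B^{4k}\big(\varrho^k+4e^{-Ns^2/4}\big)\langle Z(\mathrm{Re}\,\beta)^2\rangle.\tag{3.6}$$

We choose

$$s=(eC_1^2B^4)^{-1/(2q)},\qquad k=\Big\lfloor\frac{Ns^2}{32\log B}\Big\rfloor.$$

If $k=0$, then (3.1) follows from $|W(\beta)|\le Z(\mathrm{Re}\,\beta)$. Otherwise $s\ge N^{-1/2}$, and $s\le1/q$ ensures that $4k\le n$. Since $B^4\varrho=1/e$, the prefactor in (3.6) is at most $e^{-k}+4e^{-Ns^2/8}\le5e^{-k}$. This proves (3.1).

### 3.3 Smoothened spectral density and thermal parity

Fix a Schwartz function $f$ and $0<\epsilon<q/4$. Write $f((H-E)/\delta)$ as a Fourier integral over $e^{it(H-E)/\delta}$. We apply (3.1) for $|t|\le N^{\epsilon/2}$ and use the decay of $\hat f$ for larger $|t|$. Uniformly in $E$ and in $\delta\ge N^{-q/4+\epsilon}$, this gives

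$$\Big\langle\Big|2^{-N/2}\,\mathrm{Tr}\,\gamma_cf\Big(\frac{H-E}\delta\Big)\Big|^2\Big\rangle=O(N^{-p})\qquad\text{for every }p.\tag{3.7}$$

If $\delta$ is fixed and $\hat f$ has compact support, the left-hand side is exponentially small. By contrast, the width of each block fluctuates by a relative amount of order $N^{-q/2}$ [3, 4].

For real $\beta$ we can also normalize realization by realization, using the concentration argument of [15]. With $p=N^{-1/2}$, inequality (3.3) gives $\sum_\alpha(\mathrm{Tr}\,\rho\Gamma_\alpha)^2\le e^{1/2}N^{q/2}$. Applying this to the Gibbs state, we get $v^2\|\nabla\log Z\|^2\le C\beta^2N^{1-q/2}$. Gaussian concentration then gives

$$\langle Z^2\rangle\langle Z^{-2}\rangle\le\exp(C\beta^2N^{1-q/2}).$$

By (3.1) and the Cauchy-Schwarz inequality, $\langle|W/Z|\rangle$ is exponentially small at every fixed temperature.

## 4 Analytical calculation of the twisted partition function

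In this section $N\to\infty$ through multiples of $q$. The answer is expressed through the Schwinger-Dyson equations of a periodic fermion without its zero mode:

$$G(\tau)=2\sum_{k\ge1}g_k\sin2\pi k\tau,\qquad g_k=\frac1{2\pi k+\Sigma_k},\qquad\Sigma_k=u\int_0^1G(\tau)^{q-1}\sin2\pi k\tau\,d\tau.\tag{4.1}$$

At $u=0$ the solution is $G_0(\tau)=\frac12\mathrm{sgn}\,\tau-\tau$ for $|\tau|<1$. If $\|G\|_\infty\le1$, then $|\Sigma_k|\le|u|$ and $g_k-1/(2\pi k)=O(u/k^2)$. For small complex $u$, equation (4.1) therefore defines a contraction near $G_0$ in the supremum norm, and its fixed point is analytic in $u$. We put

$$\phi(u)=\sum_{k\ge1}\log\Big(1+\frac{\Sigma_k}{2\pi k}\Big)-\frac{(q-1)u}{2q}\int_0^1G^q\,d\tau.\tag{4.2}$$

The sum converges because $(\Sigma_k)$ is square summable. We will prove the following limit law.

*There are $\beta_0(q)>0$ and an analytic function $A$ with $A(0)=1$, given by (4.11), such that*

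$$\frac{W(\beta)}{\nu\,(-\beta)^n\,e^{N\phi(\beta^2)}}\ \longrightarrow\ A(\beta^2)\sum_{\kappa:\ q\,\mid\,4|\kappa|}\xi_\kappa\,(q-1)^{|\kappa|}\,\beta^{4|\kappa|/q}\,s_\kappa(g_1^2,g_2^2,\dots)\tag{4.3}$$

*in distribution, as random analytic functions on $|\beta|<\beta_0$. The covariances converge as well. The sum is over integer partitions $\kappa$ whose size satisfies $q\mid4|\kappa|$. The $s_\kappa$ are Schur functions, the $g_k$ are evaluated at $u=\beta^2$, and the $\xi_\kappa$ are independent real standard Gaussian variables.*

At $\beta=0$ this says that $P/\nu\to\xi_\emptyset$. For $q=4$ all partitions contribute, $\phi(u)=u/640+O(u^2)$, and the covariance of the sum in (4.3) is

$$\prod_{k,m\ge1}\frac1{1-9\beta\beta'\,g_k(\beta^2)^2\,g_m(\beta'^2)^2}=1+\frac{\beta\beta'}{64}+\cdots.\tag{4.4}$$

### 4.1 Zero modes

It is convenient to separate the Hermite degrees. Let $H'$ be an independent copy of $H$, and define

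$$Y(\lambda,u)=\frac{\big\langle\mathrm{Tr}\,\gamma_c\exp\big(\lambda H+\sqrt{u-\lambda^2}\,H'\big)\big\rangle_{H'}}{\nu\,\lambda^n\,e^{N\phi(u)}}=\sum_{j,l\ge0}Y_{jl}\,\lambda^ju^l.\tag{4.5}$$

By Mehler's formula, the power of $\lambda$ in the numerator counts the Hermite degree. So $Y_{jl}$ is a real polynomial in the couplings, of pure Hermite degree $n+j$. The left-hand side of (4.3) is $Y(-\beta,\beta^2)$.

We introduce Grassmann fields $\psi_i(\tau)=\theta_i+\chi_i(\tau)$ on $[0,1]$. The $\theta_i$ are Berezin variables. The $\chi_i$ obey Wick's rule with $\langle\chi_i(\tau)\chi_j(\tau')\rangle_\chi=\delta_{ij}G_0(\tau-\tau')$. Let $H[\psi]$ be (2.1) with $\gamma_i$ replaced by $\sqrt2\,\psi_i$. After absorbing a phase into $d\theta$, we have

$$\mathrm{Tr}\,\gamma_ce^{\lambda H}=\int d\theta\,\Big\langle\exp\Big(\lambda\int_0^1H[\psi(\tau)]\,d\tau\Big)\Big\rangle_\chi.\tag{4.6}$$

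To check this, expand both sides in time-ordered integrals and sort the factors by index. The signs are the same on both sides, and both sides vanish unless each index occurs an odd number $r$ of times. On the right, such an index contributes the Pfaffian of the matrix $G_0(\tau_k-\tau_l)$ bordered by a row and a column of ones. Row and column operations with the border remove the term $\tau_k-\tau_l$. The result is $2^{-(r-1)/2}$, which cancels the factors $\sqrt2$ except for one per index. These give the dimension $2^{N/2}$ on the left.

The average over couplings is determined by $\langle H[\psi]H[\psi']\rangle=n(\psi\cdot\psi'/N)^q$. We take $r$ replicas with parameters $\lambda_a=\varepsilon_a^q$ and $u_a=\varepsilon_a^qw_a$. The rescaling $\theta^a\to\theta^a/\varepsilon_a$ produces the factor $\lambda_a^n$ in (4.5). With $Q_{ab}=\theta^a\cdot\theta^b/N$ we obtain

$$\Big\langle\prod_{a=1}^rY(\lambda_a,u_a)\Big\rangle=I_r[R],\qquad R=e^{-N\sum_a\phi(u_a)}\langle e^V\rangle_\chi,\tag{4.7}$$

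$$I_r[p]=\nu^{-r}\int\prod_ad\theta^a\;e^{n\sum_{a<b}Q_{ab}^q}\,p(Q).$$

The interaction is

$$V=n\sum_{a<b}\iint\big[(Q_{ab}+X_{ab})^q-Q_{ab}^q\big]+\frac n2\sum_au_a\iint K_a^q,\tag{4.8}$$

where the integrals are over $\tau$ and $\tau'$, and

$$NX_{ab}=\varepsilon_b\,\theta^a\cdot\chi^b(\tau')+\varepsilon_a\,\chi^a(\tau)\cdot\theta^b+\varepsilon_a\varepsilon_b\,\chi^a(\tau)\cdot\chi^b(\tau'),$$

$$NK_a=\chi^a(\tau)\cdot\chi^a(\tau')+\varepsilon_a^{-1}\theta^a\cdot\big(\chi^a(\tau')-\chi^a(\tau)\big).$$

Note that $V$ is a polynomial in $(\varepsilon,w)$ without constant term. We first work order by order in these variables.

The zero-mode integrals are evaluated in appendix A. For $r=2$ and $r=4$, and any fixed polynomial $p$, the limit of $I_r[p]$ is a sum over the pairings of the replicas. In each term the paired $Q_{ab}$ are averaged independently over the $q$-th roots of unity, and the other $Q_{ab}$ are set to zero.

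### 4.2 Loop expansion

Write $K_a=G_a(\tau-\tau')+X_a$, where $G_a$ solves (4.1) at $u_a$, and put $\Sigma_a=u_aG_a^{q-1}$. The terms of $V$ linear in $X_{ab}$ vanish, because all contractions of $\int\chi\,d\tau$ are zero. Since $\int\Sigma_a=0$, the zero mode also drops out of the term linear in $X_a$. This term is

$$\frac12\iint\Sigma_a(\tau-\tau')\,\chi^a(\tau)\cdot\chi^a(\tau')-\frac{Nu_a}2\int G_a^q.$$

We absorb its quadratic part into the Gaussian measure. In the $k$-th Fourier mode this changes the propagator from $1/(2\pi k)$ to $g_k$, and gives a factor $(1+\Sigma_k/2\pi k)^N$. Together with the constant terms, these factors equal $e^{N\phi(u_a)}$. Hence

$$R=\langle e^{V'}\rangle_G,\tag{4.9}$$

where $\chi^a$ now has propagator $G_a$, and $V'$ consists of the terms of $V$ of degree at least two in the $X$'s.

Each $X$ is $1/N$ times a sum of bilinears without self-contractions. Wick contractions join the bilinears into strands that carry a common index. A closed strand gives a factor $N$. An open strand ends on two zero modes and gives a factor $NQ_{ab}$. A diagram with $k$ vertices, $e$ bilinears and $S$ strands is therefore $N^{k+S-e}$ times an $N$-independent multiple of a monomial in the $Q_{ab}$.

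Every vertex and every strand contains at least two bilinears, so $k+S\le e$. Each Taylor coefficient of $R$ is thus a polynomial in $Q$ and $1/N$. The diagrams that survive as $N\to\infty$ have exactly two bilinears on each vertex and on each strand. They are unions of rings, made from the vertices

$$\frac{q-1}{2N}Q_{ab}^{q-2}\Big[\varepsilon_a^2\varepsilon_b^2\iint(\chi^a\cdot\chi^b)^2+\varepsilon_a^2\int(\chi^a\cdot\theta^b)^2+\varepsilon_b^2\int(\theta^a\cdot\chi^b)^2\Big]$$

and

$$\frac{N(q-1)u_a}4\iint G_a^{q-2}X_a^2.$$

The cross terms in $X_{ab}^2$ vanish upon integration. Since $q>2$, only vertices with $a$ and $b$ paired survive when $Q$ is evaluated on a pairing. There are two kinds of rings.

In a strand of length two, $\chi^a\cdot\chi^b$ can only be joined to another bilinear of the same type. Put $t=(q-1)Q_{ab}^{q-2}\varepsilon_a^2\varepsilon_b^2$. The convolution operator $G$ has eigenvalues $\pm ig_k$, and $G(0)=0$, so rings of odd length vanish. The ring of length $2l$ equals $t^{2l}\,\mathrm{tr}\,G_a^{2l}\,\mathrm{tr}\,G_b^{2l}/(4l)$. By Cauchy's identity [16], the exponential of their sum is

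$$\prod_{k,m\ge1}\frac1{1-t^2g_k(u_a)^2g_m(u_b)^2}=\sum_\kappa t^{2|\kappa|}\,s_\kappa\big(g(u_a)^2\big)\,s_\kappa\big(g(u_b)^2\big).\tag{4.10}$$

All other rings contain the field $\chi^a$ of a single replica. Let $b$ be its partner. Since $Q_{aa}=Q_{bb}=0$, every open strand joins a bilinear $\chi^a\cdot\theta^b$ to a bilinear $\varepsilon_a^{-1}\theta^a\cdot\chi^a$ from some $X_a$. The vertex $(\chi^a\cdot\theta^b)^2$ therefore acts as a propagator between two bilinears of the latter type. The powers of $\varepsilon_a$ cancel, and $Q_{ab}$ enters only through $Q_{ab}^q=1$. These rings exponentiate to $A(u_a)$, where

$$A(u)=\mathbb E\exp\Big(\frac{(q-1)u}4\iint G(\tau-\tau')^{q-2}\big[x(\tau,\tau')+y(\tau')-y(\tau)\big]^2\Big).\tag{4.11}$$

This power series is defined by Wick's rule for independent commuting fields $x$ and $y$. With $G_{ij}=G(\tau_i-\tau_j)$, their propagators are

$$\mathbb E\,x(\tau_1,\tau_2)x(\tau_3,\tau_4)=G_{14}G_{23}-G_{13}G_{24},\qquad\mathbb E\,y(\tau_1)y(\tau_2)=(q-1)\int_0^1G_{13}G_{23}\,d\tau_3.$$

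### 4.3 Two-point and four-point functions

The average of (4.10) over roots of unity keeps the partitions with $q\mid4|\kappa|$. Coefficient by coefficient, we have shown that

$$\langle Y(\lambda,u)Y(\lambda',u')\rangle\to A(u)A(u')\sum_{q\,\mid\,4|\kappa|}(q-1)^{2|\kappa|}(\lambda\lambda')^{4|\kappa|/q}\,s_\kappa\big(g(u)^2\big)\,s_\kappa\big(g(u')^2\big).\tag{4.12}$$

We have also shown that the four-point function tends to the sum of the three products of such two-point functions.

This implies that the $Y_{jl}$ are jointly Gaussian in the limit. We adapt the proof by Azmoodeh, Campese and Poly of the fourth moment theorem of Nualart and Peccati [17]. Let $F$ be a fixed finite real linear combination of the $Y_{jl}$. Then $\langle F^2\rangle\to\varsigma^2$ and $\langle F^4\rangle\to3\varsigma^4$ for some $\varsigma\ge0$.

Let $L$ multiply each Hermite component by its degree, so that $\langle f\,Lg\rangle=v^2\langle\nabla f\cdot\nabla g\rangle$, and put $D=v^2\|\nabla F\|^2/n$. Each $Y_{jl}$ has a bounded fourth moment, so $LF/n=F+o(1)$ in $L^4$. It follows that

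$$\langle D\rangle\to\varsigma^2,\qquad\langle F^2D\rangle=\frac{\langle F^3LF\rangle}{3n}\to\varsigma^4,\qquad\frac{L(F^2)}{2n}=F^2-D+o(1)\ \text{ in }L^2.$$

The polynomial $F^2$ has degree $2n+O(1)$, and therefore

$$\Big\langle\Big(\frac{L(F^2)}{2n}\Big)^2\Big\rangle\le(1+o(1))\Big\langle F^2\,\frac{L(F^2)}{2n}\Big\rangle\to2\varsigma^4.$$

Expanding the left-hand side gives $\langle D^2\rangle\le\varsigma^4+o(1)$, so $D\to\varsigma^2$ in $L^2$. The identity $\langle e^{itF}LF\rangle=itn\langle De^{itF}\rangle$ then becomes $\langle Fe^{itF}\rangle=it\varsigma^2\langle e^{itF}\rangle+o(1)$, locally uniformly in $t$. Hence $\langle e^{itF}\rangle\to e^{-\varsigma^2t^2/2}$.

Finally, appendix B gives the bound

$$\langle Y_{jl}^2\rangle\le C^{1+j+l},\tag{4.13}$$

uniformly in $N$. The tails of the series (4.5) are thus uniformly small, in mean square, on a fixed polydisc. So $Y$ converges there to the Gaussian analytic function with covariance (4.12), and $A(u)=\lim\langle Y(0,u)Y(0,0)\rangle$ is analytic. Setting $\lambda=-\beta$ and $u=\beta^2$, and absorbing signs into the $\xi_\kappa$, proves (4.3).

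## 5 Can one block be used to unfold the other?

Let $\mathcal N_\pm(E)$ be the numbers of levels below $E$ in the two blocks. The mode number of a Wigner matrix stays within any fixed positive power of the dimension from a deterministic function, with high probability [18]. Two random matrix blocks would therefore give $\sup_E|\mathcal N_+-\mathcal N_-|\le e^{o(N)}$. A collective deformation that is common to both spectra does not change this supremum. In this section we show that the SYK model behaves differently.

*For $q=4$ and $N\to\infty$ through multiples of four, with probability tending to one,*

$$\sup_E|\mathcal N_+(E)-\mathcal N_-(E)|>e^{N/2000}.\tag{5.1}$$

Let $E_*>\|H\|$, and let $\mathcal T_n(x)=2^{n-1}x^n+\cdots$ be the Chebyshev polynomial. The moments of order less than $n$ are the same in both blocks, so

$$\mathrm{Tr}\,\gamma_c\,\mathcal T_n(H/E_*)=\tfrac12\,n!\,P\,(2/E_*)^n.$$

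The function $\mathcal N_+-\mathcal N_-$ vanishes at $\pm E_*$, and $\mathcal T_n$ has total variation $2n$ on $[-1,1]$. Integration by parts gives, for every realization,

$$\sup_E|\mathcal N_+-\mathcal N_-|\ge\frac{n!\,|P|}{4n}\Big(\frac2{E_*}\Big)^n.\tag{5.2}$$

Since $P/\nu$ tends to a standard Gaussian variable, $|P|\ge\nu/N$ with probability tending to one. For $q=4$ we have $\nu\sim\sqrt2\,e^{-3n/2}$ and $n=N/4$. On this event the right-hand side of (5.2) is at least

$$\frac c{N^2}\Big(\frac{e^{-5/2}}2\,\frac N{E_*}\Big)^{N/4}.\tag{5.3}$$

This grows exponentially if $E_*/N$ is a constant smaller than $e^{-5/2}/2=0.041042\ldots$.

He [8] proved that $\|H\|/N$ converges to the Schwinger-Dyson value $e_{\rm SD}$. Its numerical value, quoted in [8], is $0.04063$, only one percent below the threshold. To avoid relying on a numerical solution, we prove in appendix C that $e_{\rm SD}<0.04096$. We can thus take $E_*=0.04096\,N$. The base in (5.3) is then larger than $1.00201$, and $\frac14\log1.00201>1/2000$. This proves (5.1).

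It follows that no unfolding function common to both blocks, even one chosen realization by realization, leaves both spectra as rigid as in RMT.

## 6 Discussion and conclusions

How similar are the two chirality blocks? Relative to the size of the spectrum they are extremely close. Each block reproduces the smoothened density of the other to all orders in $1/N$, down to the resolution $N^{-q/4+\epsilon}$. Measured in numbers of levels they are far apart, at least for $q=4$ and $N$ a multiple of four.

The discrepancy is visible in the mode of order $N/4$, whose amplitude is the hyperpfaffian. This is consistent with [4], where a number of modes of order $N$ is removed from a single block. The exponent in (5.1) is much too small to be seen at $N=32$.

Three issues remain open.

1. We have not determined the largest possible $\beta_0$. For $q=4$ the variance given by (4.4) diverges when $3|\beta||g_1|^2=1$. At imaginary $\beta$ this may mark the onset of the time-dependent saddle point that produces the ramp [19], but we have not shown this.
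2. We do not expect the exponent in (5.1) to be optimal, and the argument does not locate the energy at which the discrepancy occurs. We have no such lower bound for $q\ge6$.
3. The bound (3.1) becomes trivial at times of order $N^{q/4}$. It does not address correlations on the scale of the level spacing.

## A Some zero-mode integrals

For two replicas only the term $Q_{12}^N$ has a nonzero integral. Since $I_2[1]=\langle P^2\rangle/\nu^2=1$, we have

$$I_2[Q_{12}^{qj}]=\frac{n(n-1)\cdots(n-j+1)}{n^j},\tag{A.1}$$

and all other powers give zero. The right-hand side lies in $[0,1]$ and tends to one for fixed $j$. This proves the claim of section 4.1 for $r=2$.

For four replicas we extend the calculation of $I_4[1]$ in [9] to a monomial $p=\prod Q_{ab}^{d_{ab}}$. Each index chooses one of the three pairings. Let $m_1$, $m_2$ and $m_3$ be the numbers of indices that make each choice, so that $\sum m_i=N$. Their contribution to $I_4[p]$ is

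$$\pm\frac{m_1!\,m_2!\,m_3!}{N!}\,\frac{n!^2}{n^{2n}}\prod_{a<b}\frac{n^{k_{ab}}}{k_{ab}!}.\tag{A.2}$$

Here $k_{ab}=(m_i-d_{ab})/q$, where $i$ is the pairing that contains $ab$. The term is absent unless all $k_{ab}$ are nonnegative integers.

Put $s=N-\max m_i$. The terms with $s=0$ are products of two integrals (A.1), and give the claimed limit. It remains to bound the others.

For $1\le s<12$, the first factor in (A.2) is $O(N^{-s})$. Two of the six factors in the product are at most $n^n/n!$, and the other four together are at most $n^{2s/q}$. Since $q\ge4$, these finitely many terms are $O(N^{-1/2})$.

For $s\ge12$, put $x_i=m_i/N$ and $h=-\sum x_i\log x_i$. We use

$$\frac{m_1!\,m_2!\,m_3!}{N!}\le(N+1)^2e^{-Nh},\qquad\frac{n^{k_{ab}}}{k_{ab}!}\le\Big(\frac e{x_i}\Big)^{nx_i},\qquad n!^2\le e^2n^{2n+1}e^{-2n}.$$

Thus (A.2) is $O(N^3e^{-Nh/2})$. Since $s\le2N/3$, for large $N$ we have $Nh\ge s\log(N/s)\ge12\log(N/12)$. Each term is therefore $O(N^{-3})$, and there are $O(N^2)$ of them.

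## B Convergence of the loop expansion

In this appendix we prove (4.13). We take two replicas and $|\varepsilon_a|,|w_a|\le\delta$, with $\delta$ a small constant. We temporarily give the zero modes a Gaussian weight, with the only nonzero contraction $\langle\theta_i^1\theta_j^2\rangle=z\delta_{ij}$ and $|z|=6$. Define $\mathcal Z(t)=\langle e^{tV}\rangle_{\theta,\chi}$. This makes sense for every integer $N\ge1$, with $n=N/q$ in (4.8). We first show that

$$|\log\mathcal Z(1)-N\phi(u_1)-N\phi(u_2)|\le C.\tag{B.1}$$

We can write $V=N^{1-q}\sum_\alpha V_\alpha$. Each $V_\alpha$ is the integral of a bounded number of monomials in $2q$ fields with indices in $\alpha$, and their coefficients are $O(\delta)$.

The matrix $G_0(\tau_k-\tau_l)$ differs from $\frac12\mathrm{sgn}(\tau_k-\tau_l)$ by a matrix of rank two. Its Pfaffians of order $r$ are therefore bounded by $1+\binom r2\le2^r$. It follows that $|\langle V_{\alpha_1}\cdots V_{\alpha_k}\rangle|\le(C\delta)^k$. These moments factorize over groups of sets that have no index in common.

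We now use the polymer argument of Gruber and Kunz [20]. Let $\mathcal Z_\Omega$ include only the $\alpha\subset\Omega$. Let $\zeta(S)$ be the sum of the terms in the exponential series whose sets have union $S$ and a connected intersection graph. For $i\in\Omega$,

$$\mathcal Z_\Omega=\mathcal Z_{\Omega\setminus i}+\sum_{i\in S\subset\Omega}\zeta(S)\,\mathcal Z_{\Omega\setminus S}.$$

By choosing a rooted spanning tree, we see that at most $k^{k-1}(qN^{q-1})^k$ connected $k$-tuples cover $i$. Hence $\sum_{S\ni i}2^{|S|}|\zeta(S)|\le1$ for $|t|\le T=c/\delta$. Induction on $|\Omega|$ gives $|\mathcal Z_\Omega/\mathcal Z_{\Omega\setminus i}-1|\le1/2$, so that $|\log\mathcal Z(t)|\le N$ on this disc.

The coefficient of $t^k$ in $\log\mathcal Z$ is a sum over connected diagrams. A diagram with $S$ strands is proportional to $N^{(1-q)k+S}$, and connectedness gives $1\le S\le d+1$ with $d=(q-1)k$. The coefficient is therefore $Np_k(1/N)$, where $p_k$ is a polynomial of degree at most $d$. By Cauchy's estimate, $|p_k(1/N)|\le T^{-k}$ for all $N\ge1$.

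As in the polynomial method of [21], this controls $p_k$ near zero. We interpolate $y^dp_k(1/y)$ at $y=1,\dots,d+1$. For $|y|\ge d+1$, Lagrange's formula gives

$$|p_k(1/y)|\le\frac{(d+1)^d}{d!}\,4^dT^{-k}\le(4e)^dT^{-k}.$$

Schwarz's lemma then yields

$$|p_k(1/N)-p_k(0)|\le\frac{2(d+1)(4e)^dT^{-k}}N.$$

For $N\le d+1$ this inequality is trivial. Summing over $k$, we obtain $|\log\mathcal Z(1)-N\sum_kp_k(0)|\le C$ for small $\delta$.

The function $\sum_kp_k(0)$ is analytic in $(\varepsilon,w)$. By section 4.2, the Taylor coefficients of $\log\mathcal Z(1)-N\phi(u_1)-N\phi(u_2)$ remain bounded as $N\to\infty$. Hence $\sum_kp_k(0)=\phi(u_1)+\phi(u_2)$, which proves (B.1).

Now write $R=\sum_{m\le N}R_mQ_{12}^m$. The Gaussian average of $Q_{12}^m$ is $z^mN!/((N-m)!\,N^m)$, and the coefficient of $z^m$ here is at least $e^{-m}$. By (B.1) and Cauchy's estimate in $z$, we get $|R_m|\le C(e/6)^m$. With (A.1) this gives $|I_2[R]|\le C$.

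Taking complex conjugate parameters in the two replicas, we conclude that $\langle|Y(\lambda,u)|^2\rangle\le C$ for $|\lambda|=\delta^q$ and $|u|=\delta^{q+1}$. Parseval's identity gives (4.13).

## C Variational bound for the spectral edge

We use the following result of He ([8], theorem 1.3(i) and lemma 2.4) for $q=4$. Call $G$ a Lehmann function on $[0,1]$ if it is an average of the functions

$$k_y(\tau)=\frac{\cosh\big(y(\frac12-\tau)\big)}{2\cosh(y/2)}$$

with respect to a probability measure on $y\ge0$. Put $\omega_k=(2k+1)\pi$ for $k\ge0$, and $x_k=\omega_k\int_0^1G\sin\omega_k\tau\,d\tau$. For each $\beta\ge0$ there is a unique Lehmann function $G_\beta$ such that

$$\frac1{x_k}=1+\frac{\beta^2}{\omega_k}\int_0^1G_\beta^3\sin\omega_k\tau\,d\tau\qquad\text{for all }k.\tag{C.1}$$

It is continuous in $\beta$ in the supremum norm. Moreover, almost surely,

$$\frac{\lambda_{\max}(H)}N\to e_{\rm SD}=\lim_{\beta\to\infty}\frac{p(\beta)}\beta,\qquad p(\beta)=\int_0^\beta\frac b4\int_0^1G_b^4\,d\tau\,db.\tag{C.2}$$

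Since $H$ and $-H$ have the same law, $\|H\|/N\to e_{\rm SD}$ in probability.

Eliminating $\Sigma$ from the usual $G\Sigma$ action gives the functional

$$S_\beta[G]=\sum_{k\ge0}(x_k-1-\log x_k)+\frac{\beta^2}8\int_0^1G^4\,d\tau.$$

Both terms are convex. By Parseval's identity and (C.1), their tangent lines at $G_\beta$ cancel. So $G_\beta$ minimizes $S_\beta$ among Lehmann functions.

The minimum vanishes at $\beta=0$. Comparing the minimizers at neighboring values of $\beta$ and using continuity, we find that its derivative is $\frac\beta4\int G_\beta^4$. Therefore $p(\beta)=\min_GS_\beta[G]$.

We insert the trial function $G=\sum_jp_jk_{\beta\ell m_j}$, where $\ell>0$ and

$$(m_j)=(1,\,20,\,160,\,700),\qquad(p_j)=(0.08,\,0.25,\,0.45,\,0.22).$$

Then $x_k=x(\omega_k/\beta\ell)$, with

$$x(\omega)=\sum_j\frac{p_j\,\omega^2}{\omega^2+m_j^2}=\frac{\omega^2\prod_{j=1}^3(\omega^2+\mu_j^2)}{\prod_{j=1}^4(\omega^2+m_j^2)}.$$

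The function $x-1-\log x$ is decreasing in $\omega$ and integrable, so its Riemann sums converge. We obtain $S_\beta/\beta\to\ell\mathcal K+\mathcal I/(64\ell)$, where

$$\mathcal K=\int_0^\infty\frac{d\omega}{2\pi}(x-1-\log x)=\frac12\Big(\sum m_j-\sum\mu_j\Big)-\frac14\sum p_jm_j,$$

$$\mathcal I=\sum_{i,j,k,l}\frac{p_ip_jp_kp_l}{m_i+m_j+m_k+m_l}.$$

Optimizing over $\ell$ gives $e_{\rm SD}\le\frac14\sqrt{\mathcal K\mathcal I}$.

What remains is rational arithmetic. The $\mu_j$ are the positive zeros of $\sum_jp_j/(m_j^2-\mu^2)$, which increases between consecutive poles. This function is negative at $\mu=9.8$, $104.47$ and $620.93$. Thus $\sum\mu_j>735.2$. With $\sum m_j=881$ and $\sum p_jm_j=231.08$, we get $\mathcal K<15.13$.

Sorting the terms of $\mathcal I$ by the power of $p_4$ and rounding upwards, we find

$$10^6\,\mathcal I<1220.3+426.1+111.1+15.2+0.9<1774.$$

Hence $\mathcal K\mathcal I<0.026841<(0.16384)^2$, and $e_{\rm SD}<0.04096$.

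## References

[1] S. Sachdev and J. Ye, Phys. Rev. Lett. 70 (1993) 3339; A. Kitaev, talks at KITP (2015); J. Maldacena and D. Stanford, Phys. Rev. D 94 (2016) 106002.

[2] Y.-Z. You, A.W.W. Ludwig and C. Xu, Phys. Rev. B 95 (2017) 115150; A.M. García-García and J.J.M. Verbaarschot, Phys. Rev. D 94 (2016) 126010; J.S. Cotler et al., JHEP 05 (2017) 118.

[3] A. Altland and D. Bagrets, arXiv:1712.05073; H. Gharibyan, M. Hanada, S.H. Shenker and M. Tezuka, JHEP 07 (2018) 124.

[4] Y. Jia and J.J.M. Verbaarschot, *Spectral fluctuations in the Sachdev-Ye-Kitaev model*, arXiv:1912.11923.

[5] R. Feng, G. Tian and D. Wei, arXiv:1806.05714; Y. Kamijima, S. Nakajima, R. Noda and K. Sasaya, arXiv:2610.18440.

[6] L. Benigni and G. Cipolloni, *Local law and delocalization for the Sachdev-Ye-Kitaev model*, arXiv:2608.03771.

[7] D. Gamarnik, F. Pernice, A. Schmidhuber and A. Zlokapa, *The free energy limit of the SYK model at high temperature*, arXiv:2605.02768.

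[8] Y. He, *Free energy and spectral edge of the SYK model*, arXiv:2607.18998, version of 30 October 2026.

[9] P. Saad, S.H. Shenker, D. Stanford and S. Yao, *Wormholes without averaging*, arXiv:2103.16754.

[10] V. Bettaque and B. Swingle, *Magic and wormholes in the Sachdev-Ye-Kitaev model*, arXiv:2602.12339.

[11] B. Swingle, *Single-instance observables in the Sachdev-Ye-Kitaev model*, arXiv:2609.16130.

[12] V. Bettaque, M. Sasieta, B. Swingle and A. Vilar López, *An SYK wormhole under the microscope*, arXiv:2610.20699.

[13] S. Chatterjee, *Superconcentration and Related Topics*, Springer (2014).

[14] E.M. Rains, *Quantum shadow enumerators*, IEEE Trans. Inf. Theory 45 (1999) 2361.

[15] M.B. Hastings and R. O'Donnell, arXiv:2110.10701; E.R. Anschuetz, C.-F. Chen, B.T. Kiani and R. King, arXiv:2408.15699.

[16] I.G. Macdonald, *Symmetric Functions and Hall Polynomials*, Oxford University Press (1995).

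[17] D. Nualart and G. Peccati, Ann. Probab. 33 (2005) 177; E. Azmoodeh, S. Campese and G. Poly, J. Funct. Anal. 266 (2014) 2341.

[18] L. Erdős, H.-T. Yau and J. Yin, *Rigidity of eigenvalues of generalized Wigner matrices*, Adv. Math. 229 (2012) 1435.

[19] P. Saad, S.H. Shenker and D. Stanford, *A semiclassical ramp in SYK and in gravity*, arXiv:1806.06840.

[20] C. Gruber and H. Kunz, *General properties of polymer systems*, Commun. Math. Phys. 22 (1971) 133.

[21] C.-F. Chen, J. Garza-Vargas, J.A. Tropp and R. van Handel, *A new approach to strong convergence*, arXiv:2405.16026.
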